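# On the Number of Inputs Needed for Controllability and Near-controllability of Discrete-time Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many constant linear combinations of its unconstrained real inputs a controllable $n$-dimensional homogeneous discrete-time bilinear system needs in order to stay controllable. For planar systems with drift, Tie showed that two suffice. We construct systems, with and without drift, that are controllable in three steps but need more than $2n-18\sqrt n$ combinations, however many steps are allowed. We also prove that $2n-2$ combinations always suffice for $n\ge3$, so the worst case is asymptotic to $2n$. For near-controllability, the worst case is exactly $n$. If some input value makes the transition matrix nonsingular, controllability can be kept with $n$ combinations for systems with drift and with $n+1$ for systems without drift.

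## I. Introduction

Bilinear systems are the basic models in which a control multiplies the state [1]. Their controllability in discrete time has been studied since the 1970s [2], [3], mostly under assumptions on the dimension, the ranks or the spectra of the matrices. Near-controllability, which disregards a null set of initial and terminal states, was introduced in [4]. It was later used to prove controllability [5] and to analyze a class of multi-input systems [6].

We consider the system with drift
$$x(k+1)=\Big(A+\sum_{i=1}^m u_i(k)B_i\Big)x(k)\tag{1}$$
and the system without drift
$$x(k+1)=\sum_{i=1}^m u_i(k)B_ix(k),\tag{2}$$
where $x(k)\in\mathbb R^n$, $n\ge2$, and $u(k)\in\mathbb R^m$ is unconstrained. The matrices of each system are real and linearly independent. For (2) we put $A=0$.

Tie [7] characterized controllability and near-controllability of both systems for $n=2$ and $m\ge2$. His proof for (1) treats three inputs by merging two of them into one constant linear combination [7, Lemma 5 and Theorem 1]. It thus shows that a controllable planar system with drift never needs more than two inputs. The natural extension is that $n$ combinations suffice in dimension $n$, as they do for linear systems. This would reduce the study of systems with up to $n^2-1$ inputs to that of systems with at most $n$.

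Two results from matrix theory come closest to this question. Azoff [8] proved that the least dimension of a transitive space of complex $n\times n$ matrices is $2n-1$; see also [9, Theorem 1.2]. Transitivity means controllability in one step, so this gives no lower bound when more steps are allowed. Blumenthal and First [10], building on work of Laffey, proved that an irredundant generating set of the full matrix algebra has at most $2n-1$ elements. That result concerns linear combinations of products, whereas a control system can apply only the products themselves. We know of no earlier example of a controllable system (1) or (2) that needs more inputs than states.

In this paper we show that the natural extension is false, and we find the correct number asymptotically. Let $\mu(n)$ be the least number of constant input combinations that suffices for every controllable system of dimension $n$. We prove
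$$2n-18\sqrt n<\mu(n)\le 2n-2\qquad(n\ge3).\tag{3}$$
Both bounds hold for (1) and for (2) separately. If inputs may only be switched off, rather than combined, then for $n\ge7$ as many as $\lfloor (n-3)^2/4\rfloor$ of them can be indispensable.

We also identify two settings in which the planar result does extend. Near-controllability can always be kept with $n$ inputs, and this number is optimal. Controllability of (1) can be kept with $n$ combinations if at least one transition matrix is nonsingular, which is automatic for controllable planar systems.

Section II proves the general bounds for controllability. Section III treats near-controllability and applies it to the nonsingular case. Section IV gives examples and Section V concludes. One auxiliary lemma is proved in the Appendix.

## II. Controllability

**Definition 1.** System (1) or (2) is *controllable* if every nonzero $\xi\in\mathbb R^n$ can be steered to every nonzero $\eta\in\mathbb R^n$ in a finite, positive number of steps.

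**Definition 2.** An *$r$-input reduction* is the system obtained by setting $u(k)=Kv(k)$, where $K\in\mathbb R^{m\times r}$ is constant and $v(k)\in\mathbb R^r$ is the new input. "Almost every reduction" refers to Lebesgue measure on $K$.

We begin with the lower bound. We will build a controllable system in which every reduction with too few inputs leaves some state without a predecessor. This takes three lemmas.

**Lemma 1.** Let $t\ge2$ and $d=t^2+t+2$. There is a homogeneous quadratic map $Q$ from $\mathbb R^d$ onto $\mathbb R^{3t+1}$ that vanishes only at the origin.

Surjective quadratic maps and their zeros have been studied in [11], [12]. We use Lemma 1 only as a tool and claim neither novelty nor optimality for it. A direct proof is in the Appendix.

A map $F(a,b)$ is *biaffine* if it is affine in each of $a$ and $b$ when the other is fixed. Below, $a$ will become an input and $b$ a part of the state.

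**Lemma 2.** Let $t,d$ be as in Lemma 1, and put $q=d+2t+2$ and $N=t^2+8t+8$. There is a surjective biaffine map $F:\mathbb R^p\times\mathbb R^q\to\mathbb R^N$, whose first argument contains two blocks $a_1,a_2\in\mathbb R^d$, with the following property. For every nonzero $c\in\mathbb R^d$ and every $\theta\in\mathbb R$, there is $y\in\mathbb R^N$ such that
$$F(a,b)=y\quad\Longrightarrow\quad a_1=c\ \text{ and }\ a_2^Tc=\theta.\tag{4}$$

**Proof.** Let $\Gamma$ be the symmetric bilinear map with $\Gamma(z,z)=Q(z)$. Since $d\le(t+1)^2$, there is an injective linear map $J:\mathbb R^d\to\mathbb R^{(t+1)\times(t+1)}$. Take $a=(a_1,\dots,a_5)$ and $b=(b_1,b_2,b_3)$, where
$$a_1,a_2,b_1\in\mathbb R^d,\qquad a_3,a_4,b_2,b_3\in\mathbb R^{t+1},\qquad a_5\in\mathbb R.$$
Define $F=(F_1,\dots,F_7)$ by
$$
\begin{aligned}
F_1&=a_1+b_1, & F_2&=\Gamma(a_1,b_1),\\
F_3&=a_3, & F_4&=b_2,\\
F_5&=a_4-a_5b_2, & F_6&=b_3-J(b_1)a_4,\\
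F_7&=a_2^Tb_1+a_5-a_3^Tb_3.
\end{aligned}\tag{5}
$$
This map is biaffine and has $d+(3t+1)+4(t+1)+1=N$ components.

Consider the equation $F(a,b)=(y_1,\dots,y_7)$. Its first two blocks are equivalent to
$$a_1=\tfrac12y_1+z,\qquad b_1=\tfrac12y_1-z,\qquad Q(z)=Q(\tfrac12y_1)-y_2\tag{6}$$
for some $z\in\mathbb R^d$. They are solvable because $Q$ is onto. For any value of $a_5$, the next four blocks determine $a_3,b_2,a_4,b_3$ in turn. The last block then reads
$$a_2^Tb_1+a_5\big(1-y_3^TJ(b_1)y_4\big)=y_7+y_3^T\big(y_6+J(b_1)y_5\big).\tag{7}$$
If $b_1\ne0$, this can be solved for $a_2$. If $b_1=0$, it can be solved for $a_5$. Hence $F$ is onto.

Given $c\ne0$ and $\theta$, choose $y_3,y_4$ with $y_3^TJ(c)y_4=1$, which is possible since $J(c)\neq0$. Put
$$y=(2c,\ Q(c),\ y_3,\ y_4,\ 0,\ 0,\ \theta).\tag{8}$$
Then (6) gives $Q(z)=0$, so $z=0$ and $a_1=b_1=c$. Equation (7) becomes $a_2^Tc=\theta$. $\square$

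**Remark 1.** The model for (6) is the map $(a,b)\mapsto(a+b,ab)$ on $\mathbb C^2$. It is onto, and at a double root it determines both $a$ and $b$. Lemma 1 achieves this for vectors of length $d$ with only $O(\sqrt d)$ product coordinates. The blocks $F_3,\dots,F_6$ serve only to keep $F$ onto when $b_1=0$ without losing (4).

**Lemma 3.** Let $F:\mathbb R^p\times\mathbb R^q\to\mathbb R^N$ be biaffine and onto, with $N\ge q+2$. Suppose that different values of $a$ give different maps $F(a,\cdot)$. For every $n\ge N+4$ there are a system (1) and a system (2) of dimension $n$, whose inputs include $a_0\in\mathbb R$ and $a\in\mathbb R^p$, such that:

(i) every nonzero state can be steered to every state in three steps;

(ii) for each $y\in\mathbb R^N$ there is a nonzero state $\eta_y$ such that every step ending at $\eta_y$ uses inputs with $a_0\ne0$ and $F(a/a_0,b)=y$ for some $b\in\mathbb R^q$.

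**Proof.** Replacing $F$ by $((a,a'),b)\mapsto(F(a,b),a')$ with $a'\in\mathbb R^{n-N-4}$, we may assume $n=N+4$. Let $\hat F$ be the bilinear map in $(a_0,a)$ and $(b_0,b)$ that satisfies
$$\hat F(a_0,a;b_0,b)=a_0b_0F(a/a_0,b/b_0)\qquad(a_0b_0\ne0).$$

Write the state as $x=(w,\kappa,\alpha,\beta,\gamma)\in\mathbb R^N\times\mathbb R^4$. Denote the first $q+2$ entries of $w$ by $b\in\mathbb R^q$, $b_0$ and $b_*$. Take inputs $a_0$, $a$, $f\in\mathbb R^N$ and $g\in\mathbb R^n$, and define the next state by
$$
\begin{aligned}
w^+&=\hat F(a_0,a;b_0,b)+\kappa f,\\
\kappa^+&=g^Tx,\qquad \alpha^+=a_0b_0,\qquad \beta^+=a_0\kappa,\qquad \gamma^+=hb_*.
\end{aligned}\tag{9}
$$
Fixing $h=1$ gives a system (1). Treating $h$ as one more input gives a system (2).

The matrices are linearly independent. Indeed, if the right-hand side of (9) vanishes for all $x$, then $g$, $a_0$, $h$ and $f$ vanish. The hypothesis on $F$ then gives $a=0$.

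To prove (i), take $h=1$. From a nonzero state, one step gives $\kappa=1$. In the second step, $f$ and $g$ give $(w,\kappa)$ any value we wish. Let $(\bar w,\bar\kappa,\bar\alpha,\bar\beta,\bar\gamma)$ be the target. We choose this value of $(w,\kappa)$ with $b_*=\bar\gamma$, and choose its other entries and the third input as follows.

- If $\bar\beta\ne0$, take $\kappa=\bar\beta$, $b_0=\bar\alpha$ and $a_0=1$, and obtain $\bar w$ through $f$.
- If $\bar\alpha=\bar\beta=0$, take $\kappa=1$ and $a_0=0$, and obtain $\bar w$ through $f$.
- If $\bar\beta=0$ and $\bar\alpha\ne0$, take $\kappa=0$, $b_0=\bar\alpha$ and $a_0=1$, and choose $a,b$ with $F(a,b/\bar\alpha)=\bar w/\bar\alpha$.

In each case the third step starts from a nonzero state, so $\bar\kappa$ is obtained through $g$.

To prove (ii), let $\eta_y=(y,0,1,0,0)$. A step ending there has $a_0b_0=1$ and $a_0\kappa=0$. Hence $\kappa=0$ and $y=F(a/a_0,b/b_0)$. $\square$

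These lemmas give the main result.

**Theorem 1.** Let $t\ge2$ and $n\ge(t+2)(t+6)$. There are a system (1) and a system (2) of dimension $n$, each controllable in three steps, such that every reduction with fewer than $2t^2+2t+5$ inputs has a nonzero state that cannot be reached from any state. In particular, $\mu(n)>2n-18\sqrt n$ for all $n$.

**Proof.** In (5), the blocks $F_1,F_3,F_5,F_7$ show that $F(a,\cdot)$ determines $a$. Also $N\ge q+2$ and $N+4=(t+2)(t+6)$. So Lemma 3 applies, and we take either of its systems.

Consider a reduction with at most $2d=2t^2+2t+4$ inputs. The values of $(a_0,a_1,a_2)$ available to it lie in a proper subspace of $\mathbb R^{2d+1}$. They therefore satisfy a relation
$$\pi_0a_0+\pi_1^Ta_1+\pi_2^Ta_2=0\tag{10}$$
with $(\pi_0,\pi_1,\pi_2)\ne0$. If $\pi_2\ne0$, put $c=\pi_2$ and $\theta=1-\pi_0-\pi_1^Tc$. If $\pi_2=0$, choose $c\ne0$ with $\pi_0+\pi_1^Tc\ne0$, and put $\theta=0$.

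Let $y$ be given by Lemma 2. By Lemma 3(ii) and (4), every step ending at $\eta_y$ uses
$$a_0\ne0,\qquad a_1=a_0c,\qquad a_2^Tc=a_0\theta.$$
The left-hand side of (10) then equals $a_0$ in the first case and $a_0(\pi_0+\pi_1^Tc)$ in the second. Neither is zero, so $\eta_y$ has no predecessor in the reduced system.

The last assertion is trivial for $n<32$. For $n\ge32$, take the largest $t$ with $(t+2)(t+6)\le n$. Then $n\le t^2+10t+20$ and $t+2\le\sqrt n$, so
$$2t^2+2t+5\ge2n-18t-35>2n-18\sqrt n.\qquad\square$$

**Remark 2.** A constant offset improves on this bound by at most one input, because the values $u^0+Kv$ with $v\in\mathbb R^r$ span at most $r+1$ dimensions. It is essential that $K$ be constant. If $K$ may depend arbitrarily on the state, then $n$ inputs trivially suffice.

Lemma 3 also shows that switching inputs off is much less effective than combining them.

**Theorem 2.** For every $n\ge7$ there are a controllable system (1) and a controllable system (2) of dimension $n$ that have at least $\lfloor(n-3)^2/4\rfloor$ indispensable inputs. That is, setting any one of these inputs identically to zero destroys controllability.

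**Proof.** Put $i=\lfloor(n-3)/2\rfloor$ and $j=\lceil(n-3)/2\rceil$. For $b\in\mathbb R^{i-1}$, let $\hat b=(b,\,1-\sum_s b_s)\in\mathbb R^i$, which is never zero. The map
$$F(V,b)=(b,V\hat b),\qquad V\in\mathbb R^{j\times i},$$
satisfies the hypotheses of Lemma 3 with $N=n-4$. Given a position $(l,s)$, choose $b$ so that $\hat b$ is the standard basis vector $e_s$, and put $y=(b,e_l)$. Every step ending at $\eta_y$ has $V_{ls}=a_0\ne0$. So all $ij$ entries of $V$ are indispensable. $\square$

We next show that the constant $2$ in Theorem 1 is optimal. We use the following standard facts [13, Sections 2.2, 2.8 and 9.3]. A set of negative dimension is understood to be empty.

- Images of semialgebraic sets under semialgebraic maps are semialgebraic. The points whose fibers have dimension $e\ge0$ form a semialgebraic set $E$. If $E$ is nonempty, its preimage has dimension $\dim E+e$.
- A nonempty semialgebraic set $X\subset\mathbb R^n$ has the same dimension as its Zariski closure. It has interior points if $\dim X=n$, and it is null otherwise. Its Euclidean closure satisfies $\dim(\overline X\setminus X)<\dim X$.
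- A proper algebraic subset of an irreducible real algebraic set has smaller dimension.

Put $\mathcal L=\operatorname{span}\{B_1,\dots,B_m\}$. An $r$-input reduction replaces $\mathcal L$ by $\mathcal M=\operatorname{span}\{C_1,\dots,C_r\}$, where $C_j=\sum_iK_{ij}B_i$. For $0\le\rho<n$, define
$$S_\rho=\{x:\ \dim\mathcal Mx=\rho<\dim\mathcal Lx\},\qquad S=\bigcup_\rho S_\rho .$$
These sets are semialgebraic, exclude the origin, and are invariant under multiplication by nonzero scalars. From any state outside $S$, the reduced system can make every step that the original system can.

The next lemma adapts the dimension count used for transitive spaces in [8], [9].

**Lemma 4.** Fix a matrix $A$, a matrix space $\mathcal L$, an integer $r\ge n$ and finitely many vectors $z_j\in\mathbb R^n$. Almost every $(C_1,\dots,C_r)\in\mathcal L^r$ has the following properties for all $\rho$ and $j$:

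(a) $\dim S_\rho\le n-r+\rho$;

(b) if $A\ne0$, then $\dim\{x\in S_\rho: Ax\in\mathcal Mx\}\le n-r+\rho-1$;

(c) for every $x$, $z_j^T\mathcal Mx=\{0\}$ implies $z_j^T\mathcal Lx=\{0\}$.

**Proof.** Let $\Omega=\{(x,z):z^T\mathcal Lx\ne\{0\}\}$, and let $T\subset\Omega$ be semialgebraic. For $C=(C_1,\dots,C_r)$ put
$$T_C=\{(x,z)\in T:\ z^TC_1x=\dots=z^TC_rx=0\}.$$
For fixed $(x,z)\in T$, these are $r$ independent linear conditions on $C$. Hence the triples $(x,z,C)$ with $(x,z)\in T_C$ form a set of dimension at most $\dim T+\dim\mathcal L^r-r$. Projecting to $C$ gives
$$\dim T_C\le\dim T-r\quad\text{for almost every }C.\tag{11}$$

For (a), take $T=\Omega$. Over each $x\in S_\rho$, the fiber of $T_C$ is $(\mathcal Mx)^\perp\setminus(\mathcal Lx)^\perp$, which has dimension $n-\rho$. Since $\dim T_C\le2n-r$, (a) follows.

For (b), take $T=\Omega\cap\{z^TAx=0\}$, which has dimension at most $2n-1$. If $x\in S_\rho$ and $Ax\in\mathcal Mx$, the fiber over $x$ is the same as before.

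For (c), take $T=\Omega\cap(\mathbb R^n\times\{z_j\})$. By (11), $T_C$ is finite. It is invariant under nonzero scalings of $x$ and has no point with $x=0$, so it is empty. $\square$

**Theorem 3.** Let $n\ge3$. If system (1) or (2) is controllable, then so is almost every $(2n-2)$-input reduction. Consequently (3) holds, and $\mu(n)/n\to2$.

**Proof.** Let $R=\{x:\mathcal Lx=\mathbb R^n\}$ and $Z=\mathbb R^n\setminus R$. If $R$ is nonempty, then $Z$ is a proper algebraic cone. Such a cone contains no affine hyperplane that misses the origin, and it contains only finitely many linear hyperplanes $z_j^\perp$. Apply Lemma 4 with $r=2n-2$ and these vectors $z_j$, or with no vectors if $R$ is empty.

By (a), $\dim S_\rho\le\rho+2-n$. A nonempty $S_\rho$ has dimension at least one. Therefore
$$S=S_{n-1}\subset R,\qquad \dim S\le1.$$
If $R$ is empty, the two systems have the same trajectories and we are done.

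Otherwise let $\xi\ne0$. The original system has a trajectory from $\xi$ to $R$. Since $S\subset R$, the reduced system can follow it up to its first point $x\in R$. If $x\notin S$, then $\mathcal Mx=\mathbb R^n$, and one more step reaches any target.

If $x\in S$, the successors of $x$ in the reduced system form the affine hyperplane $H=Ax+\mathcal Mx$. If $H$ were contained in $Z$, we would have $H=\mathcal Mx=z_j^\perp$ for some $j$, contrary to (c). So $H\cap R$ is a nonempty open subset of $H$ and has dimension $n-1\ge2$. It therefore contains a point outside $S$, from which any target is reached in one step. $\square$

## III. Near-controllability

We now show that more than $n$ inputs are never needed if a null set of states may be disregarded. We keep the notation $\mathcal L$, $\mathcal M$, $S_\rho$ and $S$.

**Definition 3 ([4], [7]).** System (1) or (2) is *nearly controllable* if there are Lebesgue null sets $\mathcal E,\mathcal F\subset\mathbb R^n$ such that every $\xi\notin\mathcal E$ can be steered to every $\eta\notin\mathcal F$ in a finite, positive number of steps.

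**Lemma 5.** If system (1) or (2) is nearly controllable, then so is every reduction with $\dim S<n$.

**Proof.** The set $\{Mx:M\in A+\mathcal L,\ x\in\mathbb R^n\}$ contains almost every state. Hence, for every nonzero polynomial $P$ on $\mathbb R^n$, there is $M\in A+\mathcal L$ such that $P(Mx)$ is again a nonzero polynomial. By iteration, $P(M_i\cdots M_1x)$ does not vanish identically on $\mathbb R^n\times(A+\mathcal L)^i$.

Take $P\ne0$ vanishing on $S$. For $l\ge1$, let $W_l$ be the set of $(x,M_1,\dots,M_l)\in\mathbb R^n\times(A+\mathcal L)^l$ such that $P$ is nonzero at each of
$$x,\quad M_1x,\quad\dots,\quad M_{l-1}\cdots M_1x.$$
By the previous paragraph, $W_l$ is dense. Put
$$\Psi_l(x,M_1,\dots,M_l)=(x,M_l\cdots M_1x).$$
The reduced system connects every pair in $\Psi_l(W_l)$, since the corresponding steps all start outside $S$. The whole image of $\Psi_l$ lies in the closure of the semialgebraic set $\Psi_l(W_l)$, so the two differ by a null set. Taking the union over $l$, we find that the reduced system connects almost every pair in $\mathbb R^n\times\mathbb R^n$.

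By Fubini's theorem, there is a state $\zeta$ that is reached from almost every state and from which almost every state is reached. Passing through $\zeta$ proves near-controllability. $\square$

**Theorem 4.** Suppose that system (1) or (2) is nearly controllable. Then almost every $n$-input reduction is nearly controllable. The system also stays nearly controllable when all but at most $n$ suitably chosen inputs are switched off. For both (1) and (2), the number $n$ is optimal.

**Proof.** Lemma 4(a) with $r=n$ gives $\dim S\le n-1$, so Lemma 5 proves the first assertion.

For the second, choose $x_0$ that maximizes $\dim\mathcal Lx_0$. Keep only a set of inputs whose vectors $B_ix_0$ form a basis of $\mathcal Lx_0$. Then $S$ lies in the proper algebraic set on which the selected vectors $B_ix$ are dependent, and Lemma 5 applies again.

Optimality is shown in Example 2. $\square$

We now return from near-controllability to controllability, a route also taken in [5]. The link is forward and backward accessibility, as studied in [14]. The following lemma lets us transfer these properties to the reduced system.

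**Lemma 6.** Let $A\ne0$, and let $\mathcal M$ satisfy (a) and (b) of Lemma 4 with $r=n$. Suppose that the set $\mathcal G$ of nonsingular matrices in $A+\mathcal M$ is nonempty. If $X,Y\subset\mathbb R^n$ are irreducible algebraic sets with $MX=Y$ for all $M\in\mathcal G$, then $MX\subset Y$ for all $M\in A+\mathcal L$.

**Proof.** Put $e=\dim X=\dim Y$. Since $\mathcal G$ is dense in $A+\mathcal M$, we have $Ax+\mathcal Mx\subset Y$ for all $x\in X$.

Suppose that $\dim(X\cap S_\rho)=e$ for some $\rho$. The inclusion above gives $\rho\le e$, and (a) gives $e\le\rho$. By irreducibility,
$$Y=Ax+\mathcal Mx\quad\text{for every }x\in X\cap S_\rho.$$
In particular, $Y$ and $X$ are affine subspaces of dimension $\rho$. If $0\in Y$, then $Ax\in\mathcal Mx$ throughout $X\cap S_\rho$, contrary to (b). If $0\notin Y$, then $0\notin X$. The nonzero multiples of the points of $X\cap S_\rho$ then form a subset of $S_\rho$ of dimension $\rho+1$, contrary to (a).

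Thus $\dim(X\cap S)<e$, and $X\setminus S$ is Zariski dense in $X$. For $M\in A+\mathcal L$, the algebraic set $\{x:Mx\in Y\}$ contains $X\setminus S$, and hence contains $X$. $\square$

**Theorem 5.** Suppose that the system is controllable and that $A+\mathcal L$ contains a nonsingular matrix. For system (1), almost every $n$-input reduction is controllable. For system (2), some $(n+1)$-input reduction is controllable.

**Proof.** First let $A\ne0$. Almost every $n$-input reduction satisfies the hypotheses of Lemma 6, because $\det(A+C_1)$ is a nonzero polynomial in $C_1$. Fix such a reduction. It is nearly controllable by Lemma 5.

We need one observation on the original system. For each unit vector $x$, controllability and Sard's theorem give an $i\ge1$ such that the map
$$(M_1,\dots,M_i)\mapsto M_i\cdots M_1x$$
has rank $n$ somewhere on $(A+\mathcal L)^i$. The same $i$ works for all nearby $x$. By compactness and homogeneity, there is an $l$ such that, from every nonzero state, the original system reaches a set with interior points within $l$ steps.

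Now fix $\xi\ne0$ and $\varepsilon\in\{1,-1\}$. Let $X_k$ be the Zariski closure of the semialgebraic set
$$\{M_k^{\varepsilon}\cdots M_1^{\varepsilon}\xi:\ M_1,\dots,M_k\in\mathcal G\}.\tag{12}$$
It is irreducible, since (12) is the image of a Zariski open subset of an affine space under a regular map. Also $M^\varepsilon X_k\subset X_{k+1}$ for all $M\in\mathcal G$. So $\dim X_k$ is nondecreasing and equals some $e$ for all $k\ge k_0$. By irreducibility, $M^\varepsilon X_k=X_{k+1}$ for these $k$.

Let $Y_0,\dots,Y_l$ be the sets $X_{k_0},\dots,X_{k_0+l}$, listed in this order if $\varepsilon=1$ and in reverse order if $\varepsilon=-1$. Then $MY_i=Y_{i+1}$ for all $M\in\mathcal G$ and $i<l$. By Lemma 6, every trajectory of the original system that starts in $Y_0$ lies in $Y_i$ at each time $i\le l$. Since $Y_0$ contains a nonzero state, the choice of $l$ forces $e=n$. Hence (12) has interior points for large $k$.

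Taking $\varepsilon=1$, we see that the reduced system can steer every nonzero state to a state outside its exceptional set $\mathcal E$. Taking $\varepsilon=-1$, we see that it can reach every nonzero state from a state outside its exceptional set $\mathcal F$. It is therefore controllable.

Neither this argument nor Lemmas 4–6 used $A\notin\mathcal L$. For system (2), choose a nonzero $A'\in\mathcal L$ and apply the argument to $A'+\mathcal L=\mathcal L$. The resulting controllable family $A'+\mathcal M$ lies in $\operatorname{span}\{A',C_1,\dots,C_n\}$. $\square$

**Remark 3.** For $n=2$, the nonsingularity hypothesis is automatic. If all matrices in $A+\mathcal L$ are singular, then so are all matrices in their span. A linear space of singular $2\times2$ matrices has a common kernel vector or has all its ranges in one line, and either case excludes controllability. Theorem 5 therefore contains the two-input reduction of [7]. By contrast, every transition matrix of (9) is singular.

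## IV. Examples

**Example 1.** Take $t=8$ in (5) and (9). Then $d=74$, $N=136$ and $n=140$. The system is controllable in three steps, and almost every $140$-input reduction is nearly controllable. Nevertheless, no reduction with at most $148$ inputs is controllable. Each misses a state $(y,0,1,0,0)$ with $y$ of the form (8). For $t=96$, we obtain a system with $9996$ states that needs at least $18629$ inputs.

**Example 2.** Consider
$$x(k+1)=Ax(k)+x_1(k)u(k),\qquad u(k)\in\mathbb R^n,$$
with $A=I$ or $A=0$. Every state with $x_1\ne0$ can be steered anywhere in one step, so the system is nearly controllable. In a reduction with fewer than $n$ inputs, $z^Tu=0$ for some fixed $z\ne0$. Then $z^Tx$ is conserved if $A=I$, and it vanishes after each step if $A=0$. In neither case is the reduction nearly controllable. This proves the optimality in Theorem 4.

**Example 3.** Let $A=I$ and $\mathcal L=\{ae_1^T+e_1b^T:a,b\in\mathbb R^n\}$. From a nonzero state, one step gives $x_1=1$ and a second reaches any target. A reduction with matrices $C_i=a_ie_1^T+e_1b_i^T$, $1\le i\le r$, leaves $\operatorname{span}\{e_1,a_1,\dots,a_r\}$ invariant. Controllability thus requires $r\ge n-1$. The same argument applies to the driftless system with matrix space $\mathbb RI+\mathcal L$. So the bounds of Theorem 5 are within one of optimal for (1) and within two for (2).

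## V. Conclusions

The reduction to two inputs for planar bilinear systems with drift extends to a reduction to $n$ inputs for near-controllability, and for controllability when a nonsingular transition matrix exists. It does not extend to controllability in general, where the worst case requires $2n-O(\sqrt n)$ constant input combinations. We have not determined the order of $2n-\mu(n)$, which lies between $2$ and $18\sqrt n$ for $n\ge3$. The least dimension in which more inputs than states can be needed also remains open; it is at most $140$.

## VI. Appendix

**Proof of Lemma 1.** Use the $t^2+t+2$ coordinates $D_1,\dots,D_t\in\mathbb R^t$, $\lambda\in\mathbb R^t$ and $p\in\mathbb R^2$. The linear forms
$$\ell_j(p)=p_2\cos(j\pi/t)-p_1\sin(j\pi/t),\qquad 1\le j\le t,$$
are pairwise independent. With the Euclidean norm, define
$$Q=\Big(\big(\lambda_j\ell_j(p)\big)_{j=1}^t,\ \ \|\lambda\|^2-\|p\|^2,\ \ \big(\|D_j\|^2-\|\lambda\|^2\big)_{j=1}^t,\ \ \sum_{j=1}^t\lambda_jD_j\Big).$$
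This map has $3t+1$ components.

Suppose that $Q=0$. If $\lambda=0$, then $p$ and all the $D_j$ vanish. If $\lambda\ne0$, then $p\ne0$, so at most one $\ell_j(p)$ vanishes. Thus $\lambda$ has exactly one nonzero entry $\lambda_j$. The last block gives $D_j=0$, which contradicts $\|D_j\|=\|\lambda\|$. So $Q$ vanishes only at the origin.

By homogeneity, $Q$ is therefore proper, and its image is closed. It suffices to attain the dense set of targets $(\sigma,\beta,\delta,\zeta)$ for which every $\sigma_j$ is nonzero and $\zeta\notin\mathbb Re_1$.

Choose $i$ with $\delta_i=\min_j\delta_j$. For $\varphi\in(i\pi/t,(i+1)\pi/t)$, the numbers $s_j=\sin(\varphi-j\pi/t)$ are all nonzero. Let $R=R(\varphi)$ be the unique positive solution of
$$R^4+\beta R^2=\sum_j\sigma_j^2/s_j^2,$$
which depends continuously on $\varphi$. Put
$$p=R(\cos\varphi,\sin\varphi),\qquad \lambda_j=\frac{\sigma_j}{Rs_j}.$$
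Then $\lambda_j\ell_j(p)=\sigma_j$ and $\|\lambda\|^2=R^2+\beta$, so the first two blocks have the required values. Next put
$$r_j=\sqrt{\max\{0,\ \delta_j+\|\lambda\|^2\}},\qquad \omega=\zeta-\sum_{j\ne i}\lambda_jr_je_1.$$
The vector $\omega$ is never zero, because $\zeta\notin\mathbb Re_1$.

At each end of the interval, exactly one $s_j$ tends to zero. Its index is $i$ at the left end, and is $i+1$ modulo $t$ at the right end. At either end, $R\to\infty$ and every $r_j\sim R$. The entry of $\lambda$ with that index has absolute value asymptotic to $R$, while the other entries are $O(1/R)$. Consequently, the continuous function
$$|\lambda_i|r_i-\|\omega\|$$
tends to $+\infty$ at the left end and to $-\infty$ at the right end.

Choose $\varphi$ at which this function vanishes. Then $r_i>0$, and the minimality of $\delta_i$ gives $r_j^2=\delta_j+\|\lambda\|^2$ for every $j$. Set $D_j=r_je_1$ for $j\ne i$ and $D_i=\omega/\lambda_i$. Then $\|D_j\|=r_j$ for all $j$ and $\sum_j\lambda_jD_j=\zeta$, so the last two blocks also have the required values. $\square$
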